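# Worst-link convergence rates for conic constrained distributed optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ agents minimizes a sum of private composite convex functions with bounded domains in $\mathbb R^n$, subject to private conic constraints. We ask how small the *largest* violation, over all links and all constraints, can be after $K$ communication rounds. For static undirected networks we give a first-order primal-dual method that broadcasts one vector per round. Its average excess cost is $O(1/K)$ and its largest violation is $O(\log(NK)/K)$, with no dependence on diameter, spectral gap or multipliers. For bounded degree we show that the optimal rate independent of $N$ and $n$ is $\Theta(1/\sqrt K)$. When the objective is common, messages are unrestricted and $N\ge 66K^2$, we determine the minimax rate in all three parameters: it is $\Theta(\sqrt{\min\{K,\log N,n\}}/K)$. This upper bound extends to time-varying directed networks. The lower bounds hold for every distributed algorithm.

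## 1 Introduction

Consider $N$ agents on a graph $\mathcal G=(\mathcal N,\mathcal E)$ who wish to solve

$$
\Phi^*=\min_{x\in\mathbb R^n}\Big\{\sum_{i\in\mathcal N}\Phi_i(x)\ :\ A_ix-b_i\in\mathcal K_i,\ i\in\mathcal N\Big\},\qquad \Phi_i=\rho_i+f_i. \tag{1}
$$

Only agent $i$ knows $(\Phi_i,A_i,b_i,\mathcal K_i)$. It keeps a copy $x_i$ of the decision, which should satisfy its own constraint and agree with the copies of its neighbors.

Aybat and Yazdandoost Hamedani [1] proved $O(1/K)$ rates for suboptimality, infeasibility and consensus violation in (1), and studied how the network affects them. Their bounds aggregate errors over the network, and their constants are sums over all agents. What they guarantee for one link therefore deteriorates polynomially in $N$.

An agent who acts on $x_i$ needs its own constraint and its own links to be accurate. How long does it take to ensure this for every agent, and must that time grow with the network?

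### 1.1 Previous work

Consensus with private constraint sets was studied in [3]. The method DPDA-S of [1] builds on the Chambolle–Pock iteration [2] and projects only onto cones. Optimal methods are now known for nonsmooth problems on static [4] and time-varying [5] networks; see [6] for affine constraints. These results seek network-wide agreement, so their rates depend on a network condition number. Their lower bounds concern black-box methods.

Locality is better understood for special problems, such as well-conditioned problems with linear constraints [7] and packing and covering linear programs [8]. The random decompositions used in [8] can be adapted to (1). They give a worst-link error of $O(\log N/K)$ if the agents disclose their data. In centralized optimization, area convexity gives maximum-norm guarantees for box-simplex games at a logarithmic price [9, 10].

**Contribution.** We prove four results for problems with bounded domains.

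1. On static undirected networks, a method with the same oracles as DPDA-S has largest violation $O(\log(NK)/K)$ (Theorem 2.1). On a binary tree it needs $O(\log^2N)$ rounds for a task that takes DPDA-S, with fixed step sizes, $\Omega(\sqrt N)$ rounds.
2. If the degrees are at most $\Delta$, a second method has largest violation $O(\sqrt{\log\Delta/K})$, whatever $N$ and $n$ are (Theorem 2.3).
3. For a common objective and unrestricted messages, the rate improves to $\sqrt{\min\{K,\log N,n\}}/K$ (Theorem 3.1).
4. For $N\ge66K^2$, no algorithm improves on that rate, even with degree three and at most one linear inequality per agent (Theorem 4.1).

To our knowledge these results are new. We credit the ingredients where they are used.

### 1.2 Preliminary

**Notation.** Vector norms are Euclidean and matrix norms are spectral. We write $\mathcal P_S$ and $d_S$ for the projection onto and the distance to $S$, and $\mathcal K^\circ$ for the polar cone. For $\mathbf x=[x_i]_{i\in\mathcal N}$, let $\Phi(\mathbf x)=\sum_i\Phi_i(x_i)$.

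**Assumption 1.1.** Problem (1) is feasible, and there is $V>0$ such that for each $i$:

- $\rho_i$ is proper, closed and convex, with closed domain $X_i$ contained in the unit ball;
- $f_i$ is convex with $L_i$-Lipschitz gradient;
- $\mathcal K_i$ is a closed convex cone, $\|A_i\|\le1$ and $\|b_i\|\le1$;
- $L_i\le V$, and $|\Phi_i(x)-\Phi_i(x')|\le V$ on $X_i$.

For bounded domains, the unit bounds are obtained by scaling. The assumption is in force throughout.

We treat links and private constraints alike. Orient each edge once and let $\mathcal C=\mathcal E\cup\mathcal N$. Each $c\in\mathcal C$ has a set of agents $S_c$, a residual $r_c$ and a cone $\mathcal K_c$:

- for $c=(i,j)$: $S_c=\{i,j\}$, $r_c(\mathbf x)=x_i-x_j$ and $\mathcal K_c=\{0\}$;
- for $c=i$: $S_c=\{i\}$, $r_c(\mathbf x)=A_ix_i-b_i$ and $\mathcal K_c=\mathcal K_i$.

For $\mathbf x\in\prod_iX_i$, define

$$
\delta_c(\mathbf x)=d_{\mathcal K_c}(r_c(\mathbf x)),\qquad
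\operatorname{viol}(\mathbf x)=\max_{c\in\mathcal C}\delta_c(\mathbf x),\qquad
\operatorname{gap}(\mathbf x)=\frac{\Phi(\mathbf x)-\Phi^*}{N}.
$$

We bound the gap from above. If Lagrange multipliers $y_c^*$ exist, then as usual $\operatorname{gap}\ge-\operatorname{viol}\cdot\frac1N\sum_c\|y_c^*\|$. We do not assume that they exist.

**Definition 1.** In a *$K$-round algorithm*, agents exchange messages with their neighbors $K$ times, and then agent $i$ outputs $x_i\in X_i$. Message length and local computation are unrestricted. Agents may use identifiers, shared randomness and knowledge of the graph.

We say the objective is *common* if $\Phi_i=\varphi$ on $X_i$ for a convex $\varphi:\mathbb R^n\to\mathbb R$ known to all agents. This includes feasibility problems.

**Theorem 1.1.** *Consider $K$-round algorithms on static undirected networks, and the worst-case expected value of $\operatorname{viol}$.*

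*(a) Fix $\Delta\ge3$. Over networks of degree at most $\Delta$, of all sizes and in all dimensions, the optimal guarantee is $\Theta(1/\sqrt K)$. It is attained with $\operatorname{gap}\le O(V/K)$ and at most two vectors per message.*

*(b) Let $N\ge66K^2$. Over networks of $N$ agents and problems in $\mathbb R^n$ with a common objective, the optimal guarantee is, up to universal constants,*

$$
\frac{\sqrt{\min\{K,\ \log N,\ n\}}}{K}.
$$

*It is attained with $\operatorname{gap}\le0$.*

For time-varying directed networks we need one more notion.

**Definition 2.** Write $(i,s)\to(j,t)$ if information held by $i$ after round $s$ can be relayed to $j$ by the end of round $t$, with waiting allowed. Agents $i,j$ are *$D$-linked* if $(i,s)\to(j,s+D)$ and $(j,s)\to(i,s+D)$ for all $0\le s\le K-D$.

Neighbors in a static undirected network are 1-linked.

## 2 Static Network Topology

DPDA-S gives every link a fixed weight. We let the weight of a constraint grow exponentially with its accumulated residual. Define

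$$
H_c(q)=\cosh\big(d_{\mathcal K_c}(q)/20\big),\qquad \nu_c(\mathbf x)=\sum_{i\in S_c}\|x_i\|^2 .
$$

With $p=\mathcal P_{\mathcal K_c^\circ}(q)$, we have $\nabla H_c(q)=\frac1{20}\sinh(\|p\|/20)\,p/\|p\|$, read as $0$ when $p=0$. In particular, $\nabla H_c(q)\in\mathcal K_c^\circ$.

> **Figure 1: Algorithm DPDA-E($\eta$)**
>
> Set $x_i^0=p_i^0=g_i^0=g_i^{-1}=0$, $q_c^0=y_c^0=0$ and $w_c^0=1$. In round $k\ge1$, agent $i$ performs:
>
> 1. $p_i^k=p_i^{k-1}+\eta\nabla f_i(x_i^{k-1})+2g_i^{k-1}-g_i^{k-2}$ and $\sigma_i^k=\eta L_i+2\sum_{c:\,i\in S_c}w_c^{k-1}$.
> 2. $x_i^k=\operatorname{prox}_{(k\eta/\sigma_i^k)\rho_i}(-p_i^k/\sigma_i^k)$. Send $x_i^k$ to the neighbors.
> 3. For each $c$ with $i\in S_c$: $\ q_c^k=q_c^{k-1}+r_c(\mathbf x^k)$, $\ w_c^k=H_c(q_c^k)$, $\ y_c^k=(20-\nu_c(\mathbf x^k))\nabla H_c(q_c^k)$.
> 4. $g_i^k=A_i^\top y_i^k+\sum_{j:(i,j)\in\mathcal E}y_{ij}^k-\sum_{j:(j,i)\in\mathcal E}y_{ji}^k$.

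The method combines exponential multipliers [11], optimistic dual averaging [12], and Sherman's idea of weighting the primal regularizer by the dual variables [9]. The factor $20-\nu_c$ cancels the main term created when the weights change. It was suggested by Burkholder's method for martingale inequalities; see [13] for its use in online learning. No quantity is normalized across the network.

**Theorem 2.1.** *Let $\mathcal G$ be static and undirected, let $\eta>0$, and let $\bar{\mathbf x}^K=\frac1K\sum_{k=1}^K\mathbf x^k$ be the average of the DPDA-E iterates. For all $K\ge1$,*

$$
\eta K\big(\Phi(\bar{\mathbf x}^K)-\Phi^*\big)+18\sum_{c\in\mathcal C}\cosh\frac{K\delta_c(\bar{\mathbf x}^K)}{20}\ \le\ 20|\mathcal C|+\frac\eta2\sum_iL_i. \tag{2}
$$

*If all degrees are at most $\Delta$, where $\Delta\ge2$, and $\eta=\Delta/V$, then*

$$
\operatorname{gap}(\bar{\mathbf x}^K)\le\frac{3V}K,\qquad
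\sum_ce^{K\delta_c(\bar{\mathbf x}^K)/20}\le3N\Delta K,\qquad
\operatorname{viol}(\bar{\mathbf x}^K)\le\frac{20\ln(3N\Delta K)}K. \tag{3}
$$

**Remark.** The improvement over DPDA-S is not an artifact of the analysis. Take a complete binary tree with $n=1$, zero costs and $X_i=[-1,1]$. Give the root the constraint $x\ge\frac12$. A violation of at most $1/(4+4\log_2N)$ forces every $x_i\ge\frac14$, so $\|\mathbf x\|\ge\sqrt N/4$.

Run DPDA-S from zero, with step sizes that are independent of $N$ and satisfy its step-size condition strictly. It is then a proximal point iteration in a norm uniformly equivalent to the Euclidean one [14], so its step lengths in that norm do not increase. Its first step has length $O(1)$. Hence $\|\bar{\mathbf x}^K\|=O(K)$, and it needs $\Omega(\sqrt N)$ rounds. By (3), DPDA-E needs $O(\log^2N)$.

To remove $N$ altogether, we use a second sequence that ignores the costs. It is a one-vector form of cutting-plane consensus [15], based on Haugazeau's halfspaces [16].

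Set $v_i^0=0$. Agent $i$ sends $v_i^k$ in round $k$. Let $J_i^k$ consist of $i$ and the agents it hears in that round, with $J_i^0=\{i\}$. With $\theta_i^k=\mathcal P_{\mathcal K_i^\circ}(A_iv_i^k-b_i)$, put

$$
v_i^{k+1}=\operatorname*{argmin}_{v\in X_i}\Big\{\|v\|:\ \langle\theta_i^k,A_iv-b_i\rangle\le0,\ \ \langle v_j^k,v-v_j^k\rangle\ge0\ \ \forall j\in J_i^k\Big\}. \tag{4}
$$

**Lemma 2.2.** *On any time-varying directed network, (4) is well defined. The averages $\bar v_i=\frac1K\sum_{k=1}^Kv_i^k$ satisfy $d_{\mathcal K_i}(A_i\bar v_i-b_i)\le3/\sqrt K$ for every $i$, and $\|\bar v_i-\bar v_j\|\le4D/\sqrt K$ for every $D$-linked pair.*

By (3), the fraction of badly violated constraints is exponentially small. We can therefore switch to $\bar v$ in a whole neighborhood of each of them at little cost.

> **Figure 2: Algorithm DPDA-R($K$)**
>
> Let $\epsilon=120\sqrt{\ln\Delta/K}$ and $h=\lceil\sqrt{K/\ln\Delta}\,\rceil$.
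>
> 1. Run DPDA-E($\Delta/V$) and (4) in parallel for $K$ rounds.
> 2. Agent $i$ is *marked* if $\delta_c(\bar{\mathbf x}^K)>\epsilon$ for some $c$ with $i\in S_c$.
> 3. By flooding for $h$ rounds, compute $\omega_i=\max\{0,1-\ell_i/h\}$, where $\ell_i\le\infty$ is the distance from $i$ to the marked agents.
> 4. Output $x_i=(1-\omega_i)\bar x_i^K+\omega_i\bar v_i$.

**Theorem 2.3.** *Let $\mathcal G$ be static and undirected with degrees at most $\Delta$, where $\Delta\ge3$. DPDA-R uses at most $2K$ rounds and at most two vectors per message. Its output satisfies*

$$
\operatorname{gap}(\mathbf x)\le\frac{4V}K,\qquad \operatorname{viol}(\mathbf x)\le122\sqrt{\frac{\ln\Delta}K}.
$$

## 3 Dynamic Network Topology

Now let the network be directed and time-varying, and let the objective $\varphi$ be common, with optimal value $\varphi^*=\Phi^*/N$. In this section agents forward everything they know, including their constraints. Put

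$$
\mathcal X_i=\{x\in X_i:A_ix-b_i\in\mathcal K_i\},\qquad \tau=\lfloor K/2\rfloor,\qquad W=\sqrt{\min\{n,\ 2\ln(2N)+2\}}.
$$

> **Figure 3: Smoothed projection algorithm**
>
> 1. After round $\tau$, agent $l$ picks a minimizer $a_l$ of $\varphi$ over $\bigcap\{\mathcal X_i:(i,0)\to(l,\tau)\}$.
> 2. After round $2\tau$, agent $i$ forms, for $t=0,\dots,\tau$, the polytope $C_i^t=\operatorname{conv}\{a_l:\ (i,\tau-t)\to(l,\tau)\to(i,\tau+t)\}$, which contains $a_i$.
> 3. Agent $i$ outputs $x_i=\frac1{\tau+1}\sum_{t=0}^\tau\mathbb E\,\mathcal P_{C_i^t}(\xi/W)$, where $\xi$ is standard Gaussian in $\mathbb R^n$.

Step 3 interpolates between the minimum-norm point and the Steiner point. The Steiner point is a classical Lipschitz selection, with constant of order $\sqrt n$ [17]. Telescoping its support-function formula along nested sets is an idea from convex body chasing [18]. Step 1 replaces the constraint sets by hulls of at most $N$ points, and this lets $\log N$ replace $n$.

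**Theorem 3.1.** *Let the objective be common. On any time-varying directed network, the algorithm in Figure 3 gives $x_i\in\mathcal X_i$ and $\varphi(x_i)\le\varphi^*$ for every agent. Simultaneously for all $D\ge1$ and all $D$-linked pairs,*

$$
\|x_i-x_j\|\le\min\Big\{\frac{5WD}K,\ 8\sqrt{\frac DK}\Big\}.
$$

## 4 Lower Bound

**Theorem 4.1.** *Let $n,K\ge1$ and $N\ge66K$. There is a connected static undirected network of $N$ agents, with degrees at most three, on which every $K$-round algorithm has*

$$
\mathbb E\operatorname{viol}(\mathbf x)\ \ge\ \frac{\sqrt{\min\{K,\ \log_2(N/(33K)),\ n\}}}{184\,K}
$$

*for some feasible instance in $\mathbb R^n$. In this instance the costs are zero, each $X_i$ is the unit ball, and each agent has at most one linear inequality.*

The proof builds halfspaces that are consistent within the view of any one link but have no slowly varying selection. The obstruction is a bounded-degree version of Enflo's hypercube argument [19].

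Theorem 1.1 now follows. For part (a), combine Theorem 2.3 with Theorem 4.1 for $n=K$ and $N=33K2^K$. For part (b), use Theorem 3.1 with $D=1$. The lower bound matches because $N\ge66K^2$ gives $N/(33K)\ge2\sqrt{N/66}$, and hence $\log_2(N/(33K))\ge\frac17\log_2N$.

Activating the network of Theorem 4.1 only once every $D$ rounds makes neighbors $D$-linked and leaves $\lfloor K/D\rfloor$ useful rounds. So the dependence on $D$ in Theorem 3.1 is also optimal, for $D\le K$ and $N\ge66(K/D)^2$.

For zero costs, (2) and Jensen's inequality bound the *average* of the $\delta_c$ by $10/K$ on every static undirected network. Thus the $O(1/K)$ rate is independent of network size on average, while no algorithm makes it so on every link uniformly in the dimension.

Two questions remain open. We do not know whether the factor $\sqrt{\log N}$ can be attained with short messages or with private objectives, where (3) gives $\log(NK)$. We also do not know whether the dependence on $\Delta$ in Theorem 2.3 is sharp.

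## 5 Appendix

### 5.1 Proof of Theorem 2.1

Let $\lambda=1/20$ and $\kappa=e^{2\lambda}$.

**Lemma 5.1.** *Let $\mathcal K$ be a closed convex cone and $H(q)=\cosh(\lambda d_{\mathcal K}(q))$. Suppose $\|q^+-q\|\le2$. Put $w=H(q)$, $w^+=H(q^+)$ and $B=\langle\nabla H(q^+),q^+-q\rangle-(w^+-w)$. Then $B\ge0$ and*

$$
w^+\le\kappa w,\qquad\|\nabla H(q)\|\le\lambda w,\qquad(w^+-w)^2\le2\kappa wB,\qquad\|\nabla H(q^+)-\nabla H(q)\|^2\le2\kappa\lambda^2wB.
$$

*Proof.* The function $\ln H$ is convex and $\lambda$-Lipschitz. This gives the first two inequalities. It also gives $\langle\nabla H(q^+),q^+-q\rangle\ge w^+\ln(w^+/w)$. Therefore

$$
B\ge w^+\ln(w^+/w)-w^++w\ge\frac{(w^+-w)^2}{2\max\{w,w^+\}},
$$

by Taylor's theorem for $t\ln t$. This proves $B\ge0$ and the third inequality.

For the last one, let $H_0(p)=\cosh(\lambda\|p\|)$. Then $\nabla H=\nabla H_0\circ\mathcal P_{\mathcal K^\circ}$ and $0\preceq\nabla^2H_0\preceq\lambda^2H_0I$. Projections are nonexpansive, so $\nabla H$ is Lipschitz with constant $\Lambda=\kappa\lambda^2w$ on the ball of radius 2 around $q$.

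The function $\phi(y)=H(y)-w^+-\langle\nabla H(q^+),y-q^+\rangle$ is nonnegative, and $\phi(q)=B$. Its gradient at $q$ is $g=\nabla H(q)-\nabla H(q^+)$, with $\|g\|\le2\Lambda$. So $q-g/\Lambda$ lies in that ball, and

$$
0\le\phi(q-g/\Lambda)\le B-\frac{\|g\|^2}{2\Lambda}.\qquad\square
$$

We now prove the theorem. Define

$$
\Phi^k(\mathbf x)=\sum_i\big[\rho_i(x_i)+f_i(x_i^{k-1})+\langle\nabla f_i(x_i^{k-1}),x_i-x_i^{k-1}\rangle\big]\le\Phi(\mathbf x),
$$

$$
\Psi_k(\mathbf x)=\frac\eta2\sum_iL_i\|x_i\|^2+\sum_cw_c^k\nu_c(\mathbf x)+\sum_{\ell=1}^k\Big[\eta\Phi^\ell(\mathbf x)+\sum_c\langle y_c^\ell,r_c(\mathbf x)\rangle\Big].
$$

Steps 1 and 2 say that $\mathbf x^k$ minimizes $F_k=\Psi_{k-1}+\eta\Phi^k+\sum_c\langle y_c^{k-1},r_c\rangle$. Moreover,

$$
\Psi_k=F_k+\sum_c\big[\langle y_c^k-y_c^{k-1},r_c\rangle+(w_c^k-w_c^{k-1})\nu_c\big]. \tag{5}
$$

Fix $K$ and a solution $x^*$ of (1), which exists by compactness. Within this proof, redefine $\mathbf x^{K+1}=[x^*]_{i\in\mathcal N}$. Write $r_c^k=r_c(\mathbf x^k)$ and $\nu_c^k=\nu_c(\mathbf x^k)\in[0,2]$. For $k\ge1$ set

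$$
e^k=\frac\eta2\sum_iL_i\|x_i^k-x_i^{k-1}\|^2,\qquad d_c^k=\sum_{i\in S_c}\|x_i^{k+1}-x_i^k\|^2,\qquad u_c^k=w_c^{k-1}d_c^k,
$$

and let $u_c^0=0$. Strong convexity gives $F_k(\mathbf x^{k+1})\ge F_k(\mathbf x^k)+e^{k+1}+\sum_cu_c^k$. Smoothness gives $\eta\Phi^k(\mathbf x^k)\ge\eta\Phi(\mathbf x^k)-e^k$. With (5), for $1\le k\le K$,

$$
\begin{aligned}
\Psi_k(\mathbf x^{k+1})-\Psi_{k-1}(\mathbf x^k)\ge{}&\eta\Phi(\mathbf x^k)+e^{k+1}-e^k\\
&+\sum_c\big[\langle y_c^k,r_c^k\rangle+(w_c^k-w_c^{k-1})\nu_c^k+u_c^k+T_c^k\big],
\end{aligned}\tag{6}
$$

where

$$
T_c^k=\langle y_c^k-y_c^{k-1},r_c^{k+1}-r_c^k\rangle+(w_c^k-w_c^{k-1})(\nu_c^{k+1}-\nu_c^k).
$$

Fix $c$ and drop it from the notation. Since $\|r^k\|\le2$, Lemma 5.1 applies to $q=q^{k-1}$ and $q^+=q^k$. Call the resulting quantity $B^k$. The definition of $y^k$ gives the key cancellation:

$$
\langle y^k,r^k\rangle+(w^k-w^{k-1})\nu^k=20(w^k-w^{k-1})+(20-\nu^k)B^k\ge20(w^k-w^{k-1})+18B^k. \tag{7}
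$$

To bound $T^k$, note that $\|r^{k+1}-r^k\|^2\le2d^k$, that $(\nu^{k+1}-\nu^k)^2\le8d^k$, and that

$$
y^k-y^{k-1}=(20-\nu^k)\big(\nabla H(q^k)-\nabla H(q^{k-1})\big)-(\nu^k-\nu^{k-1})\nabla H(q^{k-1}).
$$

By Lemma 5.1, the three contributions to $|T^k|$ are bounded as follows.

- The first part of $y^k-y^{k-1}$ contributes at most $20\sqrt{2\kappa\lambda^2w^{k-1}B^k}\sqrt{2d^k}=2\sqrt{\kappa B^ku^k}$.
- The second part vanishes for $k=1$. For $k\ge2$ it contributes at most $\lambda w^{k-1}\sqrt{8d^{k-1}}\sqrt{2d^k}\le\frac15\sqrt{\kappa u^{k-1}u^k}$.
- The last term of $T^k$ contributes at most $\sqrt{2\kappa w^{k-1}B^k}\sqrt{8d^k}=4\sqrt{\kappa B^ku^k}$.

Hence

$$
|T^k|\le18B^k+\frac\kappa2u^k+\frac{\sqrt\kappa}{10}(u^{k-1}+u^k).
$$

Since $\kappa/2+\sqrt\kappa/5<1$, it follows that $\sum_{k=1}^K(18B^k+u^k+T^k)\ge0$.

Sum (6) over $k$, and use (7) and $\Psi_0(\mathbf x^1)\ge e^1$. This gives

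$$
\Psi_K(\mathbf x^{K+1})\ge\eta\sum_{k=1}^K\Phi(\mathbf x^k)+20\sum_c(w_c^K-1).
$$

On the other hand, $y_c^\ell\in\mathcal K_c^\circ$ and $r_c(\mathbf x^{K+1})\in\mathcal K_c$, so

$$
\Psi_K(\mathbf x^{K+1})\le\frac\eta2\sum_iL_i+2\sum_cw_c^K+\eta K\Phi^*.
$$

Finally, $q_c^K=Kr_c(\bar{\mathbf x}^K)$, so $w_c^K=\cosh(K\delta_c(\bar{\mathbf x}^K)/20)$. Jensen's inequality yields (2).

For (3), we have $|\mathcal C|\le N\Delta$ and $\sum_iL_i\le NV$. Using $\cosh\ge1$ in (2) gives $\operatorname{gap}\le5V/(2K)$. Using $\Phi(\bar{\mathbf x}^K)-\Phi^*\ge-NV$ instead gives

$$
\sum_cw_c^K\le N\Delta(20.5+K)/18\le1.2\,N\Delta K.
$$

The remaining bounds follow from $e^t\le2\cosh t$. $\square$

### 5.2 Proof of Lemma 2.2

Let $z$ be feasible for (1). It satisfies the first cut in (4), because $\theta_i^k\in\mathcal K_i^\circ$. It satisfies the other cuts trivially when $k=0$. If $z$ is admissible at step $k$, then optimality gives $\langle v_i^{k+1},z-v_i^{k+1}\rangle\ge0$ for every $i$. By induction $z$ is always admissible, so (4) is well defined.

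For $j\in J_i^k$, the corresponding cut gives

$$
\|v_i^{k+1}-v_j^k\|^2\le\|v_i^{k+1}\|^2-\|v_j^k\|^2. \tag{8}
$$

Let $i,j$ be $D$-linked. We may assume $D<K$, since otherwise the bound is trivial. Apply (8) along a relay path and use Cauchy–Schwarz. For $1\le k\le K-D$,

$$
\|v_j^{k+D}-v_i^k\|^2\le D\big(\|v_j^{k+D}\|^2-\|v_i^k\|^2\big).
$$

Add the same inequality with $i$ and $j$ exchanged, and sum over $k$. The right side telescopes to at most $2D^2$. The $2D$ unpaired iterates have norm at most 1, so

$$
K\|\bar v_i-\bar v_j\|\le\sqrt{2D^2K}+2D\le4D\sqrt K.
$$

By Moreau's decomposition, $d_{\mathcal K_i}(A_iv_i^k-b_i)=\|\theta_i^k\|$ and $\langle\theta_i^k,A_iv_i^k-b_i\rangle=\|\theta_i^k\|^2$. Subtracting the first cut gives $\|\theta_i^k\|\le\|v_i^{k+1}-v_i^k\|$. By (8) with $j=i$, we get $\sum_{k=1}^{K-1}\|\theta_i^k\|\le\sqrt K$. Also $\|\theta_i^K\|\le2$. Convexity of $d_{\mathcal K_i}$ finishes the proof. $\square$

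### 5.3 Proof of Theorem 2.3

The round count follows from $h\le K$.

*Violation.* If $\delta_c(\bar{\mathbf x}^K)>\epsilon$, then $\omega_i=1$ on $S_c$, and Lemma 2.2 gives $\delta_c(\mathbf x)\le4/\sqrt K\le\epsilon$. Otherwise both $\bar{\mathbf x}^K$ and $\bar{\mathbf v}$ violate $c$ by at most $\epsilon$. For $c=i$, convexity then gives $\delta_c(\mathbf x)\le\epsilon$. For $c=(i,j)$,

$$
x_i-x_j=(1-\omega_i)(\bar x_i^K-\bar x_j^K)+\omega_i(\bar v_i-\bar v_j)+(\omega_i-\omega_j)(\bar v_j-\bar x_j^K).
$$

Since $|\omega_i-\omega_j|\le1/h$, the norm is at most $\epsilon+2/h\le122\sqrt{\ln\Delta/K}$.

*Cost.* If $K<\ln\Delta$, then $\epsilon>2$, no agent is marked, and (3) applies directly. Otherwise $(h+1)\ln\Delta\le3\sqrt{K\ln\Delta}$. Also $\ln(6K^2)\le3\sqrt K$. Together these give $e^{K\epsilon/20}\ge6K^2\Delta^{h+1}$.

By (3), at most $N/(2K\Delta^h)$ constraints are violated by more than $\epsilon$, so at most $N/(K\Delta^h)$ agents are marked. Each has at most $\Delta^h$ agents within distance $h-1$. Thus $\omega_i>0$ for at most $N/K$ agents. Each of their costs rises by at most $V$, so the gap rises by at most $V/K$. $\square$

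### 5.4 Proof of Theorem 3.1

Every $a_l$ used in $C_i^t$ lies in $\mathcal X_i$, because $l$ heard from $i$. It satisfies $\varphi(a_l)\le\varphi^*$, because it solves a relaxation of (1). The first two claims follow by convexity.

Let $i,j$ be $D$-linked and put $T=\tau+1>K/2$. If $D\ge T$, both claimed bounds exceed 2 and hold trivially. So assume $D\le\tau$. Concatenating relay paths gives

$$
C_i^t\subseteq C_j^{t+D},\qquad C_j^t\subseteq C_i^{t+D}\qquad(0\le t\le\tau-D). \tag{9}
$$

Define

$$
\psi_i^t(\xi)=\max_{z\in C_i^t}\big\{\langle\xi,z\rangle/W-\tfrac12\|z\|^2\big\}.
$$

The maximizer is $\pi_i^t=\mathcal P_{C_i^t}(\xi/W)$, and $\nabla\psi_i^t=\pi_i^t/W$.

Let $Z=\max_l|\langle\xi,a_l\rangle|$. We have $Z\le\|\xi\|$ and $\Pr(Z^2>s)\le2Ne^{-s/2}$, so $\mathbb EZ^2\le W^2$. For fixed $\xi$, all values $\psi_i^t(\xi)$ and $\psi_j^t(\xi)$ lie in one interval of length $M=2Z/W+\frac12$. Moreover $(\mathbb EM^2)^{1/2}\le\frac52$.

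*First bound.* Put $\bar\psi_i=\frac1T\sum_t\psi_i^t$. By (9), $\psi_i^t\le\psi_j^{t+D}$ and $\psi_j^t\le\psi_i^{t+D}$. Each comparison leaves $D$ unpaired terms on each side, so $|\bar\psi_i-\bar\psi_j|\le DM/T$.

Gaussian integration by parts gives $x_i=W\,\mathbb E[\xi\bar\psi_i(\xi)]$. For any unit vector $u$, Cauchy–Schwarz yields

$$
\langle u,x_i-x_j\rangle=W\,\mathbb E\big[\langle u,\xi\rangle(\bar\psi_i-\bar\psi_j)\big]\le\frac{5WD}{2T}\le\frac{5WD}K.
$$

*Second bound.* Strong concavity and (9) give $\|\pi_j^{t+D}-\pi_i^t\|^2\le2(\psi_j^{t+D}-\psi_i^t)$. Add the same inequality with $i$ and $j$ exchanged, and sum over $0\le t\le\tau-D$. The right side telescopes to at most $4DM$. Therefore

$$
\Big\|\sum_{t=0}^\tau(\pi_i^t-\pi_j^t)\Big\|\le\sqrt{4DMT}+2D.
$$

Taking expectations gives $\|x_i-x_j\|\le\sqrt{10D/T}+2D/T\le8\sqrt{D/K}$. $\square$

### 5.5 Proof of Theorem 4.1

Let $m$ be the largest power of two not exceeding $\min\{K,\log_2(N/(33K)),n\}$. Let $s=\lceil12K/m\rceil\le13K/m$. Regard $\mathbb R^m$ as a coordinate subspace of $\mathbb R^n$.

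*The network.* Take a complete binary tree with root $o$ and leaves $1,\dots,m$. Make one copy for each $u\in\{\pm1\}^m$, and denote its vertices by $(u,t)$. For each leaf $l$, join $(u,l)$ to $(u^l,l)$, where $u^l$ is $u$ with coordinate $l$ negated. Replace every edge by a path of length $s$.

The resulting graph is connected and has at most $\frac52sm2^m\le33K2^m\le N$ vertices. Attach a path to one root to reach exactly $N$ vertices. All degrees are at most three.

*The instances.* Associate with the root $(u,o)$ the inequality

$$
\langle u,x\rangle/\sqrt m\ge\tfrac12. \tag{10}
$$

For each link $e$, define an instance $I_e$. The roots within distance $K$ of an endpoint of $e$ hold their inequalities (10). All other agents have $A_i=0$ and $b_i=0$.

Any two constrained roots in $I_e$ are at distance at most $2K+1\le sm/4$. Changing one coordinate of the label takes at least $s$ steps, so their labels differ in at most $m/4$ coordinates. If $u_0$ is one of these labels, the unit vector $u_0/\sqrt m$ therefore satisfies all the inequalities of $I_e$. So every $I_e$ is feasible.

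*Consistency of the outputs.* Fix a $K$-round algorithm and let $\epsilon=\max_e\mathbb E\operatorname{viol}$, where the algorithm is run on $I_e$. The distribution of the output of agent $a$ depends only on the data within distance $K$ of $a$. These data are the same in all $I_e$ with $e\ni a$. Let $x(a)$ be the expected output of $a$ in any of them.

By Jensen's inequality, $\|x(a)-x(a')\|\le\epsilon$ on every link. Hence $x$ changes by at most $s\epsilon$ along each subdivided edge. Jensen's inequality also gives

$$
\langle u,x(u,o)\rangle\ge\sqrt m\,(\tfrac12-\epsilon)\qquad\text{for all }u. \tag{11}
$$

*Averaging over the cube.* For a tree vertex $t$, let $\Lambda_t$ be the set of leaves in its subtree. With $u$ uniform on $\{\pm1\}^m$, define

$$
G(t)=\mathbb E_u\sum_{l\in\Lambda_t}u_l\,x(u,t)_l.
$$

For a leaf $l$, pairing $u$ with $u^l$ gives $G(l)\le s\epsilon/2$. For an internal vertex $t$, Cauchy–Schwarz gives

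$$
G(t)\le\sum_{t'\text{ child of }t}\Big(G(t')+s\epsilon\sqrt{|\Lambda_{t'}|}\Big).
$$

There are $m/2^k$ tree vertices with $|\Lambda_t|=2^k$. Summing over the tree,

$$
G(o)\le s\epsilon m\Big(\frac12+\sum_{k\ge0}2^{-k/2}\Big)\le4s\epsilon m.
$$

By (11), $G(o)\ge\sqrt m(\frac12-\epsilon)$. Hence $\frac12\le\epsilon(1+4s\sqrt m)\le5\epsilon s\sqrt m$, and

$$
\epsilon\ge\frac1{10s\sqrt m}\ge\frac{\sqrt m}{130K}.
$$

Since $m$ is at least half of the minimum in the statement and $130\sqrt2<184$, the theorem follows. $\square$
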